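\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathbb E}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\Hm}{\mathcal H}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\boldsymbol 1}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Covariance-Free Incidence Laws:\\ Reciprocal Measures and Monotone Involutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

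\begin{document}
\maketitle

\begin{abstract}
Let $g$ be a measurable vector field on $\R^p$, $p\ge2$, with $g(tx)=g(x)/t$ for $t\ne0$ and $x^\top g(x)=1$. Let $X\sim N_p(0,\Sigma)$. By the Pillai--Meng theorem, the Wald variable
\[
 W_\Sigma=\{g(X)^\top\Sigma g(X)\}^{-1}
\]
is $\chi_1^2$ for every real positive definite $\Sigma$ when $g$ is a convex combination of the fields $a/(a^\top x)$. We find all fields $g$ as above for which the law of $W_\Sigma$ is free of $\Sigma$. The law must be $\chi^2_1$, and there are exactly two families. The first consists of principal-value mixtures of the fields $a/(a^\top x)$ under probability measures with almost all phase projections singular. The second is an infinite-dimensional family of rank-two fields, indexed by monotone involutions of the projective line. It gives Cauchy identities with data-dependent weights. The same two families are the fields that obey the Beta incidence law in every Euclidean structure.

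The main analytic step is a converse to integration by parts. Two measurable circle maps that satisfy this formula against analytic polynomials are either both inner or mutually inverse monotone maps. A projective continuation argument then shows that involutions cannot occur on a set of lines of positive measure without being M\"obius or forcing rank two.
\end{abstract}

\section{Introduction}

Let $X,Y$ be independent $N_p(0,\Sigma)$ vectors, and let $g(x)=\sum_jw_ja_j/(a_j^\top x)$ with nonzero $a_j$ and simplex weights $w_j$. Pillai and Meng \cite{PM}, proving a conjecture of Drton and Xiao \cite{DX}, showed that
\begin{equation}\label{eq:pm}
 W_\Sigma:=\frac1{g(X)^\top\Sigma g(X)}\sim\chi_1^2,
 \qquad
 Z_\Sigma:=g(X)^\top Y\sim\operatorname{Cauchy}(0,1)
\end{equation}
for every $\Sigma$. If $g=\nabla f/(df)$ for a homogeneous polynomial $f$ of degree $d$, then $W_\Sigma/d^2$ is the limit of the Wald statistic at a singular point where the tested constraint has leading term $f$. So \eqref{eq:pm} removes the nuisance covariance from that limit.

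Liu \cite{Liu} recast \eqref{eq:pm} as a Beta law for the angle between a Haar direction $U$ and $g(U)$, proved it plane by plane, and extended it to absolutely convergent mixtures. He also asked how far it can be reversed. His converses apply to signed mixtures and to zonal fields. His swirl example shows that the Beta law for one Euclidean structure does not even make $g$ a gradient.

What makes \eqref{eq:pm} useful is that it holds for every $\Sigma$. We classify the fields with this property, assuming only measurability, the homogeneity $g(tx)=g(x)/t$ for $t\ne0$, and the normalization $x^\top g(x)=1$. For such fields the results are as follows.

\begin{enumerate}[label=\textup{(\roman*)}]
\item If the single expectation $\E(1+Z_\Sigma^2)^{-1}$ is constant on a nonempty open set of covariances, then \eqref{eq:pm} holds for every positive definite $\Sigma$.
\item This happens exactly when $g$ is a principal-value mixture under a thin probability measure, or a rank-two field built from a monotone involution (Theorem~\ref{thm:main}).
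\item In particular, if the essential range of $g$ spans at least three dimensions, a covariance-free law forces $g$ to be a positive mixture.
\item A nonconstant homogeneous polynomial has a covariance-free Wald limit exactly when it is a product of real linear forms (Corollary~\ref{cor:poly}).
\end{enumerate}

One member of the second family uses the denominators to select a ratio. For every positive definite $2\times2$ matrix $\Sigma$, the variable
\begin{equation}\label{eq:selection}
 Z=\begin{cases}
 Y_1/X_1,&X_1X_2>0,\ |X_1|<|X_2|,\\
 Y_2/X_2,&X_1X_2>0,\ |X_2|<|X_1|,\\
 (Y_1-Y_2)/(X_1-X_2),&X_1X_2<0
 \end{cases}
\end{equation}
is standard Cauchy. The inner-function mechanism behind \eqref{eq:pm} does not explain this identity. The classification shows that there is no third mechanism.

The product of two coordinates was treated by Glonek \cite{Glonek}, and bivariate quadratic forms and monomials by Drton and Xiao \cite{DX}. The link between Cauchy laws and inner functions is classical \cite{Nordgren,Williams,Letac}. Weights that depend on phase-invariant statistics, and so can be frozen by conditioning, appear in \cite{LW}. The weights in \eqref{eq:selection} are not of that kind. Tamano \cite{Tamano} classifies the pivots in a different problem, that of polynomial functions of a sample covariance matrix. From \cite{Liu} we take the plane-by-plane viewpoint, the belt function, and the use of Poltoratski's theorem to recover pole measures from tails. Other borrowed ideas are credited where they are used.

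Section~\ref{sec:families} defines the two families and states the classification. Section~\ref{sec:planar} proves the moment dichotomy on the circle, and Section~\ref{sec:lines} applies it on projective lines. Sections~\ref{sec:inner} and~\ref{sec:exceptional} turn its two alternatives into global statements. Section~\ref{sec:finish} completes the proof.

\section{The two families}\label{sec:families}

\subsection{Euler fields}

Fix $p\ge2$. An \emph{Euler field} is a Borel map $g:\R^p\setminus\{0\}\to\R^p$ with
\[
 g(tx)=g(x)/t\quad(t\in\R\setminus\{0\}),\qquad x^\top g(x)=1 .
\]
Fields that agree almost everywhere are identified. Covariance matrices are real and positive definite, and $W_\Sigma,Z_\Sigma$ are defined as in \eqref{eq:pm}.

Since $\E e^{itZ_\Sigma}=\E e^{-t^2/(2W_\Sigma)}$, each of these two laws determines the other. Write $X=RU$, where $U$ is uniform on the unit sphere of the inner product $\Sigma^{-1}$. Then $W_\Sigma=R^2H$, where $H$ is the squared incidence cosine for that inner product. By Mellin transforms, $W_\Sigma\sim\chi_1^2$ if and only if $H\sim\operatorname{Beta}(1/2,(p-1)/2)$; see \cite[Section~5]{Liu}.

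\subsection{Reciprocal fields}

Let $\mu$ be a Borel probability measure on $\RP^{p-1}$, whose points are represented by unit vectors. Put $b_\mu(x,t)=\mu\{a:|a^\top x|\le t\}$. Call $\mu$ \emph{thin} if
\[
 b_\mu(x,t)=o(t)\quad(t\downarrow0)\qquad\text{for almost every }x .
\]
Its \emph{reciprocal field} is
\begin{equation}\label{eq:pv}
 g_\mu(x)=\lim_{\eps\downarrow0}\int_{|a^\top x|>\eps}\frac a{a^\top x}\,\mu(\dd a).
\end{equation}
Lemma~\ref{lem:thin} shows that this limit exists almost everywhere, and that thinness means singularity of almost every phase projection. Every atomic measure is therefore thin. So is every measure for which the integral converges absolutely almost everywhere \cite[Corollary~8.2]{Liu}.

\subsection{Involution fields}

Let $x_1,x_2$ be two independent linear forms in $x$, and let $y_1,y_2$ be the same forms in $y$. Let $\kappa:(0,\infty)\to[0,\infty]$ be nondecreasing. Put $\kappa^{-1}(s)=\sup\{t>0:\kappa(t)<s\}$, with $\sup\varnothing=0$. The associated \emph{involution field} is given by
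\begin{equation}\label{eq:inv}
 g(x)^\top y=w\Bigl(\frac{x_1}{x_2}\Bigr)\frac{y_1}{x_1}
 +\Bigl\{1-w\Bigl(\frac{x_1}{x_2}\Bigr)\Bigr\}\frac{y_2}{x_2},
 \qquad
 w(t)=\begin{cases}\dfrac t{t+\kappa(t)},&t>0,\\[2ex]
 \dfrac{|t|}{|t|+\kappa^{-1}(|t|)},&t<0.\end{cases}
\end{equation}
Taking $\kappa=0$ on $(0,1)$ and $\kappa=\infty$ on $[1,\infty)$ gives \eqref{eq:selection}.

\subsection{Classification}

\begin{theorem}[All covariance-free Euler fields]\label{thm:main}
For an Euler field $g$ on $\R^p$, $p\ge2$, the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $W_\Sigma\sim\chi_1^2$ for every positive definite $\Sigma$.
\item $\E(1+Z_\Sigma^2)^{-1}$ is constant on some nonempty open set of positive definite matrices.
\item Either $g=g_\mu$ for a thin probability measure $\mu$, or $g$ is an involution field.
\end{enumerate}
The measure $\mu$ is unique. An involution field is reciprocal exactly when $\kappa(t)=t$, that is, when $w\equiv1/2$.
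\end{theorem}

\section{The planar moment dichotomy}\label{sec:planar}

Let $m$ be Haar probability on the unit circle $\T$, and let $P_-$ project $L^2(\T)$ onto the negative frequencies. Logarithms are principal. We use standard Hardy space theory \cite{Duren}, and count unimodular constants as inner.

Call $\psi:\T\to\T$ \emph{monotone} if it is not almost everywhere constant and $\psi(e^{i\alpha})=e^{iF(\alpha)}$ almost everywhere, with $F$ nondecreasing and $F(\alpha+2\pi)=F(\alpha)+2\pi$. Filling in the jumps of $F$ gives a simple closed curve in $\T^2$, the \emph{filled graph}. Its mirror image is the filled graph of the \emph{inverse} monotone map $\chi$. Integrating $\dd(z^jw^k)$ around the curve gives
\begin{equation}\label{eq:moments}
 j\int z^j\psi(z)^k\,m(\dd z)+k\int\chi(w)^jw^k\,m(\dd w)=0,
 \qquad j,k\ge1 .
\end{equation}
Any two inner functions also satisfy \eqref{eq:moments}, since both integrals then vanish.

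\begin{theorem}[Converse to integration by parts]\label{thm:dichotomy}
Let $\psi,\chi:\T\to\T$ be measurable and satisfy \eqref{eq:moments}. Then either both are inner, or they are mutually inverse monotone maps.
\end{theorem}

\subsection{Historical placement}

For smooth maps, \eqref{eq:moments} is a moment condition on the difference of two curves in $\mathbb C^2$, of the kind studied by Wermer \cite{Wermer} and Harvey--Lawson \cite{HL}. Measurable graphs need not be curves, so those results do not apply. We keep their idea of exponentiating a logarithmic moment series. We then move a zero off the circle by a fixed-point equation like those used for subordination in free probability \cite{BB}.

\subsection{Two Hardy space lemmas}

\begin{lemma}[Bounded powers]\label{lem:powers}
Let $|\psi|=1$. If $v\not\equiv0$ and $v\psi^k\in H^\infty$ for all $k\ge0$, then $\psi\in H^\infty$.
\end{lemma}

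\begin{proof}
Extend $v_k=v\psi^k$ to $\D$. Then $v_1^k=v_kv_0^{k-1}$, so $|v_1/v_0|^k\le\|v\|_\infty/|v_0|$ off the zeros of $v_0$. Letting $k\to\infty$ gives $|v_1/v_0|\le1$.
\end{proof}

\begin{lemma}[One root]\label{lem:root}
Let $F$ be holomorphic on $\D$ with $\Re F>0$, and let $c\in\T$. There are $\rho$ with $0<|\rho|\le1$ and $A\in H^2$ such that
\begin{align*}
 \log\{F(w)+1-c\bar w\}&=\log(1-\rho\bar w)+A(w)&&\text{almost everywhere on }\T,\\
 w\{1+F(w)\}-c&=(w-\rho)e^{A(w)}&&\text{on }\D .
\end{align*}
\end{lemma}

\begin{proof}
Put $F_r(w)=F(rw)$ for $r<1$. Since $|1+F_r|>1$, Rouch\'e's theorem gives $w(1+F_r)-c$ exactly one zero $\rho_r$ in $\D$. On $\T$, its quotient by $w-\rho_r$ is $(F_r+1-c\bar w)/(1-\rho_r\bar w)$. Both numerator and denominator have positive real part. So the difference of their logarithms is a continuous logarithm of a function that is holomorphic and zero-free on $\overline\D$. It therefore extends holomorphically, which proves the lemma for $F_r$.

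Let $r\uparrow1$ along a sequence with $\rho_r\to\rho$. We have $\log F_r\to\log F$ in $L^2$ and almost everywhere, and
\[
 1-\Re(c\bar w)\le|F_r+1-c\bar w|\le2+|F_r| .
\]
Hence both logarithms in the first identity converge in $L^2$. Thus $A_r\to A$ in $H^2$, and both identities pass to the limit. Setting $w=0$ shows that $\rho\ne0$.
\end{proof}

The number $-\rho$ is a Fourier coefficient of the first logarithm, so it depends measurably on any parameters.

\subsection{Proof of the dichotomy}

By \eqref{eq:moments}, if one map is inner then so is the other. Assume that neither is.

\smallskip\noindent\emph{Step 1: a function with two factorizations.}
The functions $L_1=\log\{1-\bar w\psi(z)\}$ and $L_2=\log\{1-\bar z\chi(w)\}$ belong to $L^2(\T^2)$. Let $\Pi$ project onto the span of $\bar z^j\bar w^k$, $j,k\ge1$. Condition \eqref{eq:moments} says that $\Pi(L_1+L_2)=0$.

Put $\delta=2\Re\Pi L_1$. Then $L_1-\delta$ has no negative frequency in $z$, and $L_2+\delta$ has none in $w$. Their imaginary parts lie in $(-\pi/2,\pi/2)$. For almost every value of the subscript, therefore,
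\[
 M_w(z)=e^{L_1-\delta},\qquad N_z(w)=e^{L_2+\delta}
\]
extend holomorphically to $\D$ with positive real part. On $\T^2$,
\begin{equation}\label{eq:Q}
 Q:=\frac{N_z(w)}{1-\bar w\psi(z)}=\frac{1-\bar z\chi(w)}{M_w(z)} .
\end{equation}
Moreover $N_z(0)=\overline{a(z)}$ and $M_w(0)=\overline{b(w)}$, where
\[
 a(z)=\exp\int\log(1-z\bar\chi)\dd m,\qquad
 b(w)=\exp\int\log(1-w\bar\psi)\dd m
\]
are bounded outer functions.

We also have $1/a,1/b\in H^1$. Indeed, the law $\lambda$ of $\psi$ is not a point mass, so each point of $\T$ has a neighborhood $J$ with $\theta=\lambda(J)<1$. Near that point $1/b$ is bounded if $\theta=0$. Otherwise Jensen's inequality bounds $1/|b(w)|$ by the integrable function $C\int_J|w-\zeta|^{-\theta}\lambda(\dd\zeta)$. The same argument applies to $a$.

\smallskip\noindent\emph{Step 2: two expansions.}
For $0<\eps\le1$, put $\Lambda=\log(1+\eps Q)$. Since $|1-\bar w\psi|/2\le|1+\eps Q|\le1+|Q|$, dominated convergence gives $\Lambda\to0$ in $L^2$ as $\eps\downarrow0$. Suppressing $\eps$ from the notation, define
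\[
 c_k(z)=\frac1\eps\int w^k\Lambda(z,w)\,m(\dd w)\quad(k\in\mathbb Z),
 \qquad u=c_0 .
\]
Apply Lemma~\ref{lem:root} with $F=\eps N_z$ and $c=\psi(z)$. The first form of \eqref{eq:Q} gives
\[
 \Lambda=\log(1-\rho\bar w)-\log(1-\psi\bar w)+A(w).
\]
Here $A(0)=\eps u$, $\rho=\psi e^{-A(0)}$, and $A'(0)=1/\rho-\bar\psi(1+\eps\bar a)$. Consequently $\Re u\ge0$, $\eps u\to0$ in $L^2$, and
\begin{equation}\label{eq:ck}
 c_k=\psi^k\,\frac{1-e^{-k\eps u}}{k\eps}\quad(k\ge1),
 \qquad
 c_{-1}=\bar\psi\Bigl(\frac{e^{\eps u}-1}\eps-\bar a\Bigr).
\end{equation}

Now apply the lemma in the variable $z$, with $F=M_w/\eps$ and $c=\chi(w)$, and call the resulting number $\rho'(w)$. By the second form of \eqref{eq:Q}, the negative-frequency part of $\Lambda$ in $z$ is $\log(1-\rho'\bar z)$.

The Schwarz--Pick lemma gives $|M_w(z)|\ge|b(w)|/3$ for $|z|\le1/2$. If $|b(w)|>6\eps$, Rouch\'e's theorem places a zero of $z(1+M_w/\eps)-\chi$ in that disk. This zero is $\rho'$, and $\rho'=\eps\chi/\{\eps+M_w(\rho')\}$. Hence $|\rho'|\le6\eps/|b|$ in all cases, and $\rho'/\eps\to\chi/\bar b$ almost everywhere. Since $\|\log(1-\rho'\bar z)\|_2\le C|\rho'|$ and $1/b\in L^1$, dominated convergence gives
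\begin{equation}\label{eq:Pminus}
 P_-c_k\longrightarrow-\gamma_k\bar z\ \text{ in }L^2,
 \qquad \gamma_k=\int w^k\chi/\bar b\dd m\qquad(k\in\mathbb Z).
\end{equation}
In particular, the $L^2$ distance from $zc_k$ to $H^2$ tends to zero.

\smallskip\noindent\emph{Step 3: the function $u$ is negligible.}
Let $\tilde u=u-P_-u+\overline{P_-u}$. This function lies in $H^2$ and has the same real part as $u$. Also $\tilde u-u\to i\tau:=\gamma_0\bar z-\bar\gamma_0z$ in $L^2$, with $\tau$ real. Put $B=1/(1+\tilde u)$, an element of the unit ball of $H^\infty$. Then
\begin{equation}\label{eq:Bu}
 Bu=1-B(1+i\tau)+o(1)\quad\text{in }L^2 .
\end{equation}
Pass to a sequence $\eps\downarrow0$ along which $B\to B_0$ weakly, and put $v=1-B_0(1+i\tau)$.

For $k\ge1$, the factor $(1-e^{-k\eps u})/(k\eps u)$ is bounded by one and tends to one in measure. So \eqref{eq:ck} and \eqref{eq:Bu} give $Bc_k-\psi^kBu\to0$ in $L^2$. By \eqref{eq:Pminus}, the weak limit $z\psi^kv$ of $zBc_k$ belongs to $H^\infty$ for every $k\ge0$. As $\psi$ is not inner, Lemma~\ref{lem:powers} forces $v=0$. Thus
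\[
 B_0=\frac1{1+i\tau}=\frac z{z+\gamma_0-\bar\gamma_0z^2}.
\]
The first expression gives $\Re B_0(0)>0$, so the second gives $\gamma_0=0$ and $B_0=1$. Since $|B|\le1$, the convergence is strong. Therefore
\begin{equation}\label{eq:small}
 B\to1,\qquad Bc_k\to0\quad(k\ge0)\qquad\text{in }L^2 .
\end{equation}

\smallskip\noindent\emph{Step 4: monotonicity.}
By \eqref{eq:Pminus}, the mean of $zBc_k$ is $-\gamma_kB(0)+o(1)$. So $\gamma_k=0$ for all $k\ge0$, which means that $\bar w\chi/\bar b\in H^1$. The hypotheses are symmetric in the two maps. Hence also
\begin{equation}\label{eq:H1}
 \bar z\psi/\bar a\in H^1 .
\end{equation}
Next multiply $zc_{-1}$ by $Be^{-\eps\tilde u}$. This factor lies in the unit ball of $H^\infty$ and tends to one in measure. Since $|e^{-\eps\tilde u}(e^{\eps u}-1)|\le\eps|u|$, equations \eqref{eq:ck} and \eqref{eq:small} show that the product tends to $-z\bar\psi\bar a$ in $L^2$. Hence $z\bar\psi\bar a\in H^\infty$.

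By \eqref{eq:H1}, the reciprocal of this function is in $H^1$, so it is outer. Its modulus is $|a|$, so it is a constant multiple of $a$. We conclude that $\psi=cz\bar a/a$ with $|c|=1$. Since $\arg(1-e^{it})=(t-\pi)/2$ for $0<t<2\pi$, this says
\[
 \psi(e^{i\alpha})=c'\exp\bigl(2\pi i\,m\{w:\arg\chi(w)\in(0,\alpha]\}\bigr)
 \quad\text{for almost every }\alpha\in(0,2\pi),
\]
where $\arg\chi$ is taken in $[0,2\pi)$. Thus $\psi$ is monotone.

\smallskip\noindent\emph{Step 5: the inverse.}
Let $\chi_0$ be the inverse of $\psi$. Both $\chi$ and $\chi_0$ satisfy \eqref{eq:moments}, so $\chi^j-\chi_0^j\in H^\infty$ for all $j$. For $|\zeta|<1$ it follows that
\[
 1+\frac{\zeta(\chi-\chi_0)}{1-\zeta\chi}
 =\exp\sum_{j\ge1}\frac{\zeta^j}j(\chi^j-\chi_0^j)\in H^\infty .
\]
Expanding in $\zeta$ gives $(\chi-\chi_0)\chi^k\in H^\infty$ for all $k\ge0$. As $\chi$ is not inner, Lemma~\ref{lem:powers} gives $\chi=\chi_0$. \qed

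\section{Reduction to projective lines}\label{sec:lines}

\subsection{Inner and involutive lines}

Let $g$ be an Euler field and $\ell$ a line in $\RP^{p-1}$. For $[x]\in\ell$, let $\phi_\ell([x])$ be the unique point of $\ell$ annihilated by $g(x)$. A basis $x,v$ of the corresponding plane gives a coordinate $t\mapsto[x+tv]$ on $\ell$. In this coordinate,
\[
 \phi(t)=t-\frac1{h(t)},\qquad h(t)=v^\top g(x+tv).
\]
The same basis gives the circle coordinate $\zeta=(1+it)/(1-it)$.

Call $\ell$ \emph{inner} if $\overline{\phi(\zeta)}$ is an inner function. Equivalently, $\phi(t)$ is the boundary function of a holomorphic map from the upper half-plane to the closed lower half of the Riemann sphere. This does not depend on the basis.

Call $\ell$ \emph{involutive} if, in some coordinate and for some nondecreasing $\kappa$,
\begin{equation}\label{eq:normal}
 \phi(t)=-\kappa(t)\quad(t>0),\qquad \phi(t)=\kappa^{-1}(-t)\quad(t<0)
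\end{equation}
almost everywhere. Equivalently, $\overline{\phi(\zeta)}$ is monotone and the filled graph of $\phi$ is symmetric in the diagonal. To see this, note that $\arg\zeta-\arg\phi$ increases strictly by $4\pi$ along such a graph. The graph thus meets the diagonal at exactly two points, the \emph{poles}. Sending them to $0$ and $\infty$ gives \eqref{eq:normal}.

On an involutive line the field has the form \eqref{eq:inv}. Conversely, almost every line of an involution field is involutive. We shall use the following \emph{sign rule}. For almost every pair of points of an involutive line,
\begin{equation}\label{eq:sign}
 \{g(x)^\top y\}\{g(y)^\top x\}\
 \begin{cases}<0&\text{if the poles separate }[x]\text{ and }[y],\\ >0&\text{otherwise.}\end{cases}
\end{equation}
Indeed, take $x=(t,1)$ and $y=(s,1)$ in \eqref{eq:inv}. If $st>0$, both factors are positive. If $t>0>s$, they have the signs of $\kappa(t)-|s|$ and $\kappa^{-1}(|s|)-t$, which are opposite almost everywhere.

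A line is \emph{regular} if it is inner or involutive. It is \emph{exceptional} if it is involutive and not inner.

\begin{lemma}[Pole measures]\label{lem:poles}
A regular line carries a singular probability measure $\nu_\ell$ with the following properties in every coordinate $t$, up to null sets.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The set $\{|h|>\lambda\}$ has length at most $4/\lambda$, and $\frac\lambda2\one_{\{|h|>\lambda\}}\dd t\to\nu_\ell|_\R$ vaguely as $\lambda\to\infty$.
\item $|h(t)|\le1/\dist(t,\R\cap\supp\nu_\ell)$, and $h$ is nonincreasing on each interval that misses $\supp\nu_\ell$.
\item If $\ell$ is inner, $h$ is the boundary function of $\int_\R(t-s)^{-1}\nu_\ell(\dd s)$. Conversely, such a representation by a singular probability measure makes a line inner.
\item If $\ell$ is involutive, $\nu_\ell$ gives mass $1/2$ to each pole. An inner line with two atoms of mass $1/2$ is involutive, with $\kappa(t)=t$.
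\end{enumerate}
\end{lemma}

\begin{proof}
On an inner line, $h=1/(t-\phi)$ extends to the upper half-plane with $\Im h\le0$ and $|h|\le1/\Im t$. By Herglotz's theorem, it is the Cauchy transform of a positive measure of mass at most one. The measure is singular because $h$ has real boundary values. Put the remaining mass at infinity. For a M\"obius map $\gamma$ and fixed $t$, the quantity $1/\{\gamma(t)-\gamma(s)\}$ is affine in $1/(t-s)$. So this probability measure does not depend on the coordinate. Conversely, Cauchy--Schwarz gives $\Im(1/h)\ge\Im t$ for any nonzero transform of this kind. This proves (c), and (b) follows. In this case (a) combines the Boole--Loomis identity $|\{|h|>\lambda\}|=2\nu_\ell(\R)/\lambda$ with Poltoratski's theorem \cite{Poltoratski,CMR}.

On an involutive line, $t$ and $\phi(t)$ lie in opposite closed arcs between the poles. This gives the bound in (b), and monotonicity of $\phi$ gives that of $h$. Near a finite pole, parametrize the filled graph $(t,s)$ by $d=t-s$. Symmetry gives $t(d)-t(-d)=d$. So for large $\lambda$, the part of $\{|h|>\lambda\}$ near the pole is an interval of length $1/\lambda$. This proves (a), with mass $1/2$ at each pole. Finally, if $\ell$ is inner and $\nu_\ell=(\delta_0+\delta_\infty)/2$, then $h=1/(2t)$ and $\phi=-t$.
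\end{proof}

Suppose that almost every line is regular. Write $\nu_{x,v}$ for $\nu_\ell|_\R$ in the coordinate given by $x,v$, and regard it also as a measure on $x+\R v$. It has mass one for almost every $(x,v)$. By (a) and dominated convergence, for almost every $v$ there is a vague limit
\begin{equation}\label{eq:nuv}
 \nu_v:=\lim_{\lambda\to\infty}\frac\lambda2\one_{\{|v^\top g|>\lambda\}}\dd x
 =|v|\int_{v^\perp}\nu_{x,v}\,\Hm^{p-1}(\dd x).
\end{equation}
This measure is singular, and $\nu_{tv}=|t|\nu_v$. The same construction works in any affine chart of $\RP^{p-1}$.

\subsection{From covariances to moments}

\begin{proposition}[Linewise classification]\label{prop:lines}
Conditions \textup{(i)} and \textup{(ii)} of Theorem~\ref{thm:main} are each equivalent to regularity of almost every line.
\end{proposition}

\begin{proof}
For a basis $x,y$ of a plane, put
\[
 Z_\theta=g(x\cos\theta+y\sin\theta)^\top(-x\sin\theta+y\cos\theta).
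\]
In the circle coordinate $\zeta=e^{2i\theta}$, let $\psi=\bar\phi$. Then
\begin{equation}\label{eq:cayley}
 \zeta\psi(\zeta)=\frac{Z_\theta+i}{Z_\theta-i},
 \qquad \Re\{\zeta\psi(\zeta)\}=1-\frac2{1+Z_\theta^2}.
\end{equation}

Suppose almost every line is regular, and let $\theta$ be uniform. On an inner line, $\zeta\psi$ is inner and vanishes at zero, so it is uniform on $\T$ \cite{Nordgren}. On an involutive line, write the filled graph as $(e^{i\alpha},e^{i\beta})$. Parametrize it by $d=\alpha-\beta\in[-2\pi,2\pi]$, with $d=0$ at a pole. Again $\alpha(d)-\alpha(-d)=d$. So $|d|$ is uniform on $(0,2\pi)$, and $\Re(\zeta\psi)=\cos d$ has the same law as in the inner case. In both cases $|Z_\theta|$ is half-Cauchy. The law of $(X,Y)$ is invariant under these rotations, and $Z_\Sigma$ is symmetric. This proves (i), which clearly implies (ii).

Now assume (ii), with constant $c_*$. The mean of $(1+Z_\theta^2)^{-1}$ over $\theta$ is invariant under the action of $O(2)$ on $(x,y)$. It is therefore a function of $S=xx^\top+yy^\top$. The density of $(X,Y)$ is proportional to $\exp\{-\operatorname{tr}(\Sigma^{-1}S)/2\}$. By uniqueness of Laplace transforms, that mean equals $c_*$ for almost every $(x,y)$. This is the usual completeness argument for exponential families. In particular, the expectation in (ii) equals $c_*$ for all $\Sigma$.

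Let $x_0$ be a point of approximate continuity of $g$. Take $X=\xi x_0+\eps X'$ and $Y=\xi'x_0+\eps Y'$, with $\xi,\xi',X',Y'$ independent and standard normal. As $\eps\to0$, $g(X)^\top Y\to\xi'/\xi$ in probability. Hence $c_*=1/2$.

By \eqref{eq:cayley}, on almost every line we have $\Re\int\zeta\psi\dd m=0$ for almost every basis. Fix one basis. The other bases with the same orientation replace $\zeta$ by rotations of $(\zeta-c)/(1-\bar c\zeta)$, $c\in\D$. Changing variables and dividing by $(1-|c|^2)^2$, we obtain
\[
 \Re\int\frac\zeta{(1-\bar c\zeta)^2}\,\frac{\psi}{1-c\psi}\dd m=0 .
\]
By continuity this holds for all $c\in\D$. The coefficient of $\bar c^{\,j-1}c^{k-1}$ gives
\[
 j\int\zeta^j\psi^k\dd m+k\,\overline{\int\zeta^k\psi^j\dd m}=0 .
\]
This is \eqref{eq:moments} with $\chi(w)=\phi(\bar w)$. By Theorem~\ref{thm:dichotomy}, either $\psi$ is inner, or it is monotone with inverse $\chi$. The second alternative says that the filled graph of $\phi$ is symmetric.
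\end{proof}

\subsection{Thin measures}

For a probability measure $\mu$ on $\RP^{p-1}$, let $\mu_{x,v}$ be the law of $-a^\top x/a^\top v$. Up to a projective change of coordinate, this is the phase projection of \cite{Liu}. For almost every $v$,
\begin{equation}\label{eq:crofton}
 |v|\int_{v^\perp}\mu_{x,v}\,\Hm^{p-1}(\dd x)
 =\int|a^\top v|\,\Hm^{p-1}|_{a^\perp}\,\mu(\dd a).
\end{equation}

\begin{lemma}[Principal values]\label{lem:thin}
The measure $\mu$ is thin if and only if $\mu_{x,v}$ is singular for almost every $(x,v)$. In that case \eqref{eq:pv} defines an Euler field. Almost every line of this field is inner, with $\nu_{x,v}=\mu_{x,v}$, and the field determines $\mu$.
\end{lemma}

\begin{proof}
We have $\mu_{x,v}([s-\eps,s+\eps])\le b_\mu(x+sv,\eps|v|)$. So thinness makes the derivative of $\mu_{x,v}$ vanish almost everywhere. Conversely, suppose almost every $\mu_{x,v}$ is singular. Summing \eqref{eq:crofton} over a basis shows that $\sigma_\mu=\int\Hm^{p-1}|_{a^\perp}\mu(\dd a)$ is singular. For almost every $x$, therefore,
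\[
 \eps^{p-1}b_\mu(x,\eps)\le C\sigma_\mu(B(x,2\eps))=o(\eps^p).
\]

Let $\mu$ be thin. The Cauchy transform of $\mu_{x,v}$ at $i\eps$ is $\int a^\top v/(a^\top x+i\eps a^\top v)\dd\mu$. It differs from $\int_{|a^\top x|>\eps}a^\top v/a^\top x\dd\mu$ by at most
\[
 \frac{b_\mu(x,\eps)}\eps+2\eps|v|^2\int_\eps^\infty\frac{b_\mu(x,t)}{t^3}\dd t,
\]
which tends to zero for almost every $x$. Fatou's and Fubini's theorems now show that \eqref{eq:pv} converges almost everywhere. They also show that $v^\top g_\mu(x+tv)$ is the boundary function of this transform for almost every $(x,v)$. The Euler identities are immediate, and Lemma~\ref{lem:poles}(c) applies.

Finally, evaluate \eqref{eq:nuv} and \eqref{eq:crofton} on the unit ball. This recovers the cosine transform $\int|a^\top v|\dd\mu$ from $g_\mu$, and that transform determines $\mu$ \cite[Section~3.4]{Groemer}.
\end{proof}

\section{Inner lines come from one measure}\label{sec:inner}

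\begin{theorem}[Local-to-global representation]\label{thm:inner}
If almost every line of an Euler field $g$ is inner, then $g=g_\mu$ for a thin probability measure $\mu$.
\end{theorem}

By \eqref{eq:cayley}, the Cayley boundary map of \cite{Liu} is $-\zeta\psi$. The theorem thus answers the question on compatible inner maps in \cite[Section~10, Problem~2] for antipodally odd fields whose Cayley maps fix the origin, provided principal values are allowed.

The next lemma is a multiplier form of the weak-type mechanism of De Philippis and Rindler \cite{DPR}. We use it to obtain a rank-one property in the sense of Alberti \cite{Alberti}.

\begin{lemma}[Singular mass under multipliers]\label{lem:cz}
Let $T_1,\dots,T_N$ be Fourier multipliers on $\R^p$ whose symbols are homogeneous of degree zero and smooth off the origin. Let $\sigma\ge0$ be a finite singular measure, and let $\tau_k$ be finite complex measures. If $\sigma-\sum T_k\tau_k\in L^\infty$, then $\|\sigma\|\le C\sum\|\tau_k\|$, where $C$ depends only on the multipliers.
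\end{lemma}

\begin{proof}
Let $\omega_\eps$ be the dilates of a smooth compactly supported probability density that is positive near zero. By Calder\'on--Zygmund theory \cite[Chapter~I, \S7]{Stein}, the set where $\sup_\eps|T_k(\omega_\eps*\tau_k)|>\lambda$ has volume at most $C\|\tau_k\|/\lambda$. For large $\lambda$, the set where $\sup_\eps\omega_\eps*\sigma>\lambda$ therefore has volume at most $C\sum\|\tau_k\|/\lambda$.

Since $\sigma$ is singular, the maximal dyadic cubes with $\sigma(Q)>\lambda|Q|$ carry all of $\sigma$. Their total volume is at least $2^{-p}\|\sigma\|/\lambda$, and $\sup_\eps\omega_\eps*\sigma>c\lambda$ on each of them. Comparing the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inner}]
\emph{Step 1: the joint tail measure.}
Lemma~\ref{lem:poles}(a), used in $p$ independent directions, gives
\begin{equation}\label{eq:weak}
 |\{x\in B(x_0,R):|g(x)|>\lambda\}|\le CR^{p-1}/\lambda .
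\end{equation}
Let $M_\eps$ be the image of $\eps^{-1}\dd x$ under $x\mapsto(x,\eps g(x))$. Along a sequence $\eps\downarrow0$, it converges vaguely on $\R^p\times(\R^p\setminus\{0\})$ to a measure $M$. By \eqref{eq:weak}, the convergence extends to test functions $f(x)k(s)$, where $f$ is Schwartz and $k$ is bounded, continuous and $O(|s|^2)$.

Write $M=\sigma(\dd x)M_x(\dd s)$ with $\int\min(|s|^2,1)\dd M_x=1$. Then $\sigma(B(x_0,R))\le CR^{p-1}$. Define
\[
 \Psi_x(v)=\int\bigl(1-e^{-iv^\top s}-iv^\top s\,\one_{\{|s|\le1\}}\bigr)M_x(\dd s).
\]
This function is continuous in $v$, is bounded in $x$ for fixed $v$, and satisfies $\Psi_x(-v)=\overline{\Psi_x(v)}$. Since $\int_\R(1-\cos s)s^{-2}\dd s=\pi$, equation \eqref{eq:nuv} gives $\Re\Psi_x(v)\,\sigma=\pi\nu_v$ for almost every direction of $v$. Replace $v$ by $tv$, average over $0<t<1$, and sum over a basis $v_1,\dots,v_p$. This gives $\sigma\le C\sum\nu_{v_j}$, so $\sigma$ is singular.

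On an inner line, $e^{-i\eps h}$ is bounded and holomorphic in the upper half-plane. Hence the Fourier transform of $e^{-i\eps v^\top g}$ vanishes on $\{\xi^\top v<0\}$. By continuity this holds for every $v$. If $\sum c_jv_j=0$, then $\sum c_j(1-e^{-iv_j^\top s})$ is an allowed test function $k(s)$. Therefore
\begin{equation}\label{eq:spectrum}
 \sum c_jv_j=0\ \Longrightarrow\
 \Bigl(\sum c_j\Psi_x(v_j)\,\sigma\Bigr)^{\wedge}=0
 \ \text{ on }\ \bigcap_j\{\xi^\top v_j<0\}.
\end{equation}

\smallskip\noindent\emph{Step 2: rank one.}
We claim that, for $\sigma$-almost every $x$, the function $\Psi_x$ is linear on some open half-space $\{v:\xi^\top v<0\}$.

Consider finitely many rational relations as in \eqref{eq:spectrum} whose open cones cover $\R^p\setminus\{0\}$. Let $H_k(x)$ be the corresponding densities $\sum c_j\Psi_x(v_j)$. Let $T_k$ be the multipliers of a smooth homogeneous partition of unity subordinate to the cones. If $0\le\eta\in C_c^\infty$, the Fourier transform of $\eta H_k\sigma$ decays rapidly on the support of the $k$th symbol \cite[Section~8.1]{Hormander}. So $T_k(\eta H_k\sigma)$ is bounded. For any constants $d_k$, it follows that
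\[
 \eta\sigma-\sum_kT_k\{\eta(1-d_kH_k)\sigma\}\in L^\infty .
\]
Since $\eta$ is arbitrary, Lemma~\ref{lem:cz} gives $1\le C\sum_k|1-d_kH_k(x)|$ for $\sigma$-almost every $x$, with $C$ independent of the $d_k$. By countability and continuity, one null set serves for all these systems and all $d_k$.

Suppose $\Psi_x$ is linear on no half-space. Then every $\xi\ne0$ lies in the cone of a rational relation whose density is nonzero at $x$. Choose finitely many such cones that cover the sphere, and take $d_k=1/H_k(x)$. The inequality fails, so $x$ lies in the null set. This proves the claim.

The function $\Im\Psi_x$ is odd, so it is linear everywhere. The function $\Re\Psi_x$ is even, continuous and nonnegative, so it is the absolute value of a linear form. Hence there is a measure $\Gamma\ge0$ on $\R^p\times\mathbb S^{p-1}$, even in its second variable, such that
\[
 \pi^{-1}\Re\Psi_x(v)\,\sigma=\int|a^\top v|\,\Gamma(\cdot,\dd a),
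 \qquad \Gamma(B(x_0,R)\times\mathbb S^{p-1})\le CR^{p-1}.
\]
We use this formula to define $\nu_v$ for every $v$, and regard $\nu$ as a distribution in $(x,v)$.

\smallskip\noindent\emph{Step 3: transport.}
Put $n_{jk}=\partial_{v_j}\partial_{v_k}\nu$, so that
\[
 \langle n_{jk},F\rangle=2\int a_ja_k\int_{a^\perp}F(x,v)\,\Hm^{p-1}(\dd v)\,\Gamma(\dd x,\dd a).
\]
The imaginary parts now cancel in \eqref{eq:spectrum}. Together with evenness, this shows that $\hat\nu_v(\xi)$ is locally linear in $v$ where $\xi^\top v\ne0$. So the Fourier transform of $n_{jk}$ in $x$ is supported on $\{\xi^\top v=0\}$.

Take $F$ whose Fourier transform in $x$ belongs to $C_c^\infty(\R^{2p})$, and put $I(t)=\langle n_{jk},F(x-tv,v)\rangle$. Differentiating $N$ times inserts a factor $(\xi^\top v)^N$. A distribution has finite order on compact sets, so $I^{(N)}=0$ for large $N$ \cite[Theorem~2.3.3]{Hormander}. For $|t|\ge1$, the inner integral in $I(t)$ is at most $C|t|^{1-p}(1+|x|/|t|)^{-p-1}$. The growth bound on $\Gamma$ then shows that $I$ is bounded. A bounded polynomial is constant, and such $F$ are dense in the Schwartz space. Hence $v^\top\nabla_xn_{jk}=0$.

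Differentiating this equation in $v_l$ shows that $\partial_{x_l}n_{jk}$ is symmetric in $j,k,l$. Thus $\partial_{x_l}\partial_{v_j}\nu-\partial_{x_j}\partial_{v_l}\nu$ does not depend on $v$. It is odd in $v$, so it vanishes. These are Hamel's equations for a projective metric, and the next step is a Crofton representation as in Hilbert's fourth problem \cite{Pogorelov}.

\smallskip\noindent\emph{Step 4: hyperplanes.}
For $f\in C_c^\infty$ and almost every $v$, we have shown that
\[
 \int\sgn(a^\top v)\,(a_j\partial_lf-a_l\partial_jf)\,\Gamma(\dd x,\dd a)=0 .
\]
The hemispherical transform is injective on odd measures \cite[Section~3.4]{Groemer}. So $\sgn(a^\top v)$ may be replaced by any continuous function of $a$. After disintegration over $a$, the measure $\Gamma$ is therefore invariant under translations in $a^\perp$. Consequently
\[
 \nu_v=\int|a^\top v|\,\Hm^{p-1}|_{\{a^\top x=r\}}\,\mu(\dd a,\dd r)
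\]
for a Radon measure $\mu\ge0$ on $\mathbb S^{p-1}\times\R$.

Compare this with \eqref{eq:nuv}. For almost every $(x,v)$, the measure $\nu_{x,v}$ is the image of $\mu$ under $(r-a^\top x)/a^\top v$. So $\mu$ has mass one. By homogeneity of $g$, the measure $\nu_{x/n,v}$ is the image of $\nu_{x,v}$ under $t\mapsto t/n$, and hence tends to $\delta_0$. It also tends to the law of $r/a^\top v$. Thus $r=0$ almost everywhere, and $\nu_{x,v}=\mu_{x,v}$. Lemmas~\ref{lem:thin} and~\ref{lem:poles}(c) show that $\mu$ is thin and $g=g_\mu$.
\end{proof}

\section{Exceptional lines force rank two}\label{sec:exceptional}

\begin{theorem}[Rank-two rigidity]\label{thm:exceptional}
Let $g$ be an Euler field on $\R^p$, $p\ge3$. If almost every line is regular and the exceptional lines have positive measure, then $g$ is an involution field.
\end{theorem}

We keep these hypotheses throughout the section. The difficulty is that inner and exceptional lines might coexist. We first take $p=3$. We show that the poles of the exceptional lines trace arcs, and then continue those arcs to two complete lines.

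\subsection{Walls in the projective plane}

In an affine chart of $\RP^2$, let $G(P)\in\R^2$ be the restriction of $g(P)$ to the directions of the chart. Then $h(t)=v^\top G(P+tv)$. For two points $P,P'$ of the chart, the factors in \eqref{eq:sign} are $1+G(P)^\top(P'-P)$ and $1+G(P')^\top(P-P')$. With chart coordinates $(x,y)$, put
\[
 \ell_{a,b}=\{x=a+by\},\qquad h_{a,b}(y)=(b,1)^\top G(a+by,y).
\]
Let $\mathcal P$ be the closed set of points near which $g$ is not essentially bounded. Lemma~\ref{lem:poles} gives three facts.

\begin{enumerate}[label=\textup{(F\arabic*)}]
\item By (a), $\supp\nu_\ell\subset\mathcal P$ for almost every $\ell$. The lines that miss $\mathcal P$ form an open set, so every line meets $\mathcal P$.
\item Let $P\in\ell_0$. If a neighborhood of $P$ has no $\nu_\ell$-mass for almost every $\ell$ near $\ell_0$, then $P\notin\mathcal P$. This is the bound in (b), used in two directions.
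\item By (b), $-G$ is locally a monotone map off $\mathcal P$. After a change on a null set, $G$ is therefore continuous at almost every point off $\mathcal P$ \cite{AA}.
\end{enumerate}

A \emph{wall} is the graph, in some affine chart, of a Lipschitz function on a nondegenerate compact interval, with the following property. For almost every line $\ell$, each point of $\ell$ on the graph is an atom of $\nu_\ell$ of mass $1/2$. Thus almost every line meets a finite union of walls at most twice. If it meets them twice, it has no other mass.

\begin{lemma}[A gap produces a wall]\label{lem:gap}
Let $r>0$ and $c_1<c_2$. Suppose that, for almost every small $(a,b)$, the line $\ell_{a,b}$ has an atom of mass $1/2$ at a height $A\in(-r/2,r/2)$. Suppose also that $h_{a,b}\le c_1$ on $(-r,A)$ and $h_{a,b}\ge c_2$ on $(A,r)$, almost everywhere. Then there is a wall $y=u(x)$, $|x|\le\delta$, that contains these atoms for almost every sufficiently small $(a,b)$.
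\end{lemma}

\begin{proof}
Choose small $\delta,\beta>0$. For almost every $P$ in the box $|x|<2\delta$, $|y|<r$, the affine function $b\mapsto(b,1)^\top G(P)$ omits $(c_1,c_2)$ on $|b|<\beta$. It therefore stays on one side of that interval. Let $E$ be the set of $P$ for which it stays above. The indicator of $E$ is essentially nondecreasing in every direction $(b,1)$ with $|b|<\beta$. So $E$ is, up to a null set, the region above a Lipschitz graph. On almost every line with $(a,b)$ small, the crossing point is the given atom.

It remains to treat the other directions. Let $n$ be the unit normal of the graph. By the area formula, the restriction of $\nu_v$ to the graph is $m_v|n^\top v|\Hm^1$. Here $m_v(P)\le1$ is the mass of $P$ on the line through $P$ in direction $v$. Suppose $v'=\alpha v+\alpha'v''$ and $0<\theta<1$. The tail formula \eqref{eq:nuv} and a union bound give
\[
 \nu_{v'}\le|\alpha|\nu_v/\theta+|\alpha'|\nu_{v''}/(1-\theta).
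\]
Fix a typical point of the graph at which $v$ and $v'$ are transversal. Let $v''$ tend to the tangent direction through a countable dense set, and then let $\theta\uparrow1$. This gives $m_{v'}\le m_v$, and by symmetry $m_{v'}=m_v$. Take for $v$ a direction with $m_v=1/2$ almost everywhere. Almost every line in direction $v'$ avoids the points where $n^\top v'=0$, so the graph is a wall.
\end{proof}

\begin{lemma}[Walls are polygonal]\label{lem:shape}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item Suppose a simple path made of finitely many walls lies in the half-plane $y\le0$ of an affine chart, with both endpoints in $y<0$. Then it contains no graph $y=u(x)$ over a neighborhood of $0$ with $u(0)=u'(0)=0$.
\item Every wall consists of at most two segments.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose there is such a graph. We show that the line $y=\delta^2$ misses $\mathcal P$ for small $\delta$, contrary to (F1). Given $P=(x,\delta^2)$, choose $x'\in\{\pm\delta\}$ with $|x-x'|\ge\delta$. Join $P$ to $(x',u(x')-\delta^2)$. The slope of this line is at most $(2\delta^2+|u(x')|)/\delta=o(1)$ in absolute value. For the point $P$ at infinity, use the line $y=-\delta^2$.

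For small $\delta$, uniformly in $P$, this line passes above both endpoints of the path and below one of its points. So it and all nearby lines cross the path twice. Almost all of these lines have their whole mass on the path. By (F2), $P\notin\mathcal P$.

(b) Let the wall be the graph of $u$. Suppose $u$ is neither convex nor concave. After replacing $u$ by $-u$ if necessary, there is a polygonal interpolant on a subinterval whose largest slope is attained on neither end piece. Take a line of slightly smaller slope through the midpoint of a steepest piece. This line and all nearby lines cross the wall three times, which is impossible.

So we may assume that $u$ is concave. If it does not consist of at most two linear pieces, then $u'$ takes at least three values. The tangent with the middle slope passes strictly above both endpoints. This contradicts (a).
\end{proof}

\subsection{Existence and continuation of walls}

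\begin{lemma}[Two initial walls]\label{lem:two}
There are two straight walls that lie on distinct lines.
\end{lemma}

\begin{proof}
Give the functions $h_{a,b}$ the topology of local convergence in measure. By the Lusin and Lebesgue density theorems, some exceptional line is both a density point of the exceptional lines and a point of approximate continuity of $(a,b)\mapsto h_{a,b}$. Choose coordinates in which it is $\ell_{0,0}$. We claim that $h_{a,b}\to h_{0,0}$ as $(a,b)\to0$ outside a null set.

For involutive lines, Helly's theorem shows that convergence in measure to $h_{0,0}$ implies convergence of the filled graphs. In particular, the piecewise monotone versions converge at each continuity point of $h_{0,0}$. For arbitrary lines, linearity in the direction gives
\begin{equation}\label{eq:pencil}
 2h_{a,b}(y)=h_{a-\beta y,b+\beta}(y)+h_{a+\beta y,b-\beta}(y).
\end{equation}
Put $\rho=|a|+|b|$. Take $y$ uniform on a fixed bounded interval and, independently, $\beta$ uniform on $[\rho,2\rho]$. The parameters of each line on the right have density $O(\rho^{-2})$ on a disk of radius $O(\rho)$ about zero. So, with probability tending to one, both lines are exceptional and lie in any prescribed neighborhood of $h_{0,0}$. By Fubini's theorem, for $(a,b)$ outside a null set, their values at $y$ are then almost surely those of the monotone versions. Hence the right side of \eqref{eq:pencil} tends to $2h_{0,0}(y)$ in probability. This proves the claim.

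A limit in measure of inner functions is inner. So almost every line near $\ell_{0,0}$ is exceptional, and its filled graph is close to that of $\ell_{0,0}$.

Let $A_0$ be either pole of $\ell_{0,0}$. The vertical section of the filled graph over $A_0$ is a proper closed arc. Choose a new chart in which the line is the $y$-axis, $A_0$ is the origin, and infinity lies outside that arc. Take $r$ small. On almost every nearby line, $y-\phi(y)$ is increasing on $(-r,r)$ and bounded there by a fixed $C$. It changes sign at a pole in $(-r/2,r/2)$. So Lemma~\ref{lem:gap} applies with $c_2=-c_1=1/C$.

We obtain two walls that cross $\ell_{0,0}$ at distinct points. By Lemma~\ref{lem:shape}(b), each contains a segment through its crossing point. These segments are transversal to $\ell_{0,0}$, so they are not collinear.
\end{proof}

\begin{lemma}[Continuation past an endpoint]\label{lem:continue}
Let $S_1,S_2$ be straight walls, and let $e$ be an endpoint of $S_1$ that is not on the line of $S_2$. Then $e$ is an interior point of some wall.
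\end{lemma}

\begin{proof}
Send the line of $S_2$ to infinity. Choose coordinates so that $e=0$, $S_1\supset[-1,0]\times\{0\}$, and $S_2$ contains the directions $(b,1)$ with $|b|\le1$. For $-1<a<0$ and $|b|<1$, almost every $\ell_{a,b}$ is involutive, with poles at heights $0$ and $\infty$. By (F2), $\mathcal P$ misses the cone $|x|<|y|$.

It follows that, for $|a|,|b|<1/2$, almost every $\ell_{a,b}$ has mass $1/2$ at infinity and mass $1/2$ in $|y|\le2|a|$. If such a line is inner, then
\begin{equation}\label{eq:near}
 h_{a,b}(y)=\frac1{2y}+O\Bigl(\frac{|a|}{y^2}\Bigr),\qquad|y|>4|a| .
\end{equation}
We claim that almost every line near some $\ell_{0,b_0}$, $|b_0|<1/2$, is involutive. Let $K$ be the cone $|x|<|y|/2$.

\emph{Case 1: the identity $2P^\top G(P)=1$ fails on a subset of $K$ of positive measure.}
By (F3), it fails at a continuity point $P_0=y_0(b_0,1)$ of $G$. Near height $y_0$, this is incompatible with \eqref{eq:near} for lines close to $\ell_{0,b_0}$. So almost all of those lines are involutive.

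\emph{Case 2: the identity holds almost everywhere in $K$.}
Let $D$ be a small disk about $(0,1)$, and let $P,R\in D$. The line through $P$ and $-R$ has small parameters, and its parameter $a$ has the sign of $\det(P,R)$. By the assumed identity, the sign rule for these two points reads
\begin{equation}\label{eq:chord}
 \{G(P)^\top(P-R)\}\{G(-R)^\top(P-R)\}<0 .
\end{equation}
It holds for almost every pair with $\det(P,R)<0$.

Fix a typical chord of $D$, with direction $d$. Orient it so that $P$ precedes $R$ exactly when $\det(P,R)<0$. Then $\sgn G(P)^\top d=-\sgn G(-R)^\top d\ne0$ for almost every pair with $P$ before $R$. Both sides must therefore equal one constant almost everywhere on the chord. Hence \eqref{eq:chord} holds for almost every pair in $D^2$, whatever the sign of the determinant.

Now take a typical inner line near $\ell_{0,0}$. Its map $\phi$ is analytic near $\pm1$, and close to $-y$ there by \eqref{eq:near}. Inequality \eqref{eq:chord} gives $\{s-\phi(t)\}\{t-\phi(s)\}\ge0$ for $t$ near $1$ and $s$ near $-1$. Letting $s\to\phi(t)$ from both sides gives $\phi(\phi(t))=t$. By analytic continuation this holds in the upper half-plane. So $\phi$ is a M\"obius involution that exchanges the half-planes, and the line is involutive. This proves the claim, with $b_0=0$.

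In both cases, almost every line near $\ell_{0,b_0}$ has one pole at infinity and one at a height $A$ with $|A|\le2|a|$. On such a line $h\le0$ below $A$ and $h\ge0$ above $A$, and $h$ is nonincreasing on each side. By (F3), after changing $b_0$ slightly we can choose $y_0>0$ so that $G$ is continuous at both points $\pm P_0=\pm y_0(b_0,1)$.

The numbers $P_0^\top G(\pm P_0)$ cannot both vanish. Otherwise both factors in \eqref{eq:sign} would be close to one for pairs near $(P_0,-P_0)$, which the poles separate. After the reflection $P\mapsto-P$ if necessary, we thus have $h\ge c>0$ near height $y_0$ on the nearby lines. By monotonicity, $h\ge c$ on $(A,y_0/2)$.

Apply Lemma~\ref{lem:gap} after a shear that sends $b_0$ to $0$. Since $|A|\le2|a|$, the resulting wall passes through $e$.
\end{proof}

\subsection{From two hyperplanes to an involution field}

\begin{lemma}[Poles on two hyperplanes]\label{lem:hyperplanes}
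Let $p\ge3$. Suppose almost every line is involutive, with poles on two fixed distinct hyperplanes $\{x_1=0\}$ and $\{x_2=0\}$. Then $g$ is an involution field.
\end{lemma}

\begin{proof}
Work in the chart $x_2=1$ and write $t=x_1$. Formula \eqref{eq:inv}, applied on each line, gives $0\le t\,v^\top g(P)\le1$ for almost every $P$ and almost every chart direction $v$ with $v_1=1$. A bounded affine function is constant. So $g(P)^\top y=w(P)y_1/t+\{1-w(P)\}y_2$ with $0\le w\le1$.

Let $P,P'$ have first coordinates $t,s$ of opposite signs. By \eqref{eq:sign},
\[
 \sgn\{w(P)s/t+1-w(P)\}=-\sgn\{w(P')t/s+1-w(P')\}
\]
almost everywhere. The left side does not involve the other coordinates of $P'$, and the right side does not involve those of $P$. So both depend only on $(t,s)$. As a function of $s$, the left side determines $w(P)$. Thus $w$ depends only on $t$. Restricting to a typical line gives \eqref{eq:inv}.
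\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exceptional}]
First let $p=3$. Let $T_1\ne T_2$ be the lines that carry the walls of Lemma~\ref{lem:two}. Take the union of the relative interiors of all walls in $T_1$, and let $S$ be the closure of one of its components. Suppose $S\ne T_1$. Then $S$ is a wall with distinct endpoints $e,e'$, and we may assume $e\notin T_2$.

By Lemmas~\ref{lem:continue} and~\ref{lem:shape}(b), a straight wall $S'$ issues from $e$ in a direction different from that of $S$. By maximality, it leaves $T_1$. Since $e'$ is not on the line of $S'$, the same argument gives a straight wall $S''$ that leaves $T_1$ at $e'$.

Shorten $S'$ and $S''$ so that the three segments form a simple path in an affine chart. If $S'$ and $S''$ lie on opposite sides of $T_1$, an open set of lines crosses all three segments, which is impossible. If they lie on the same side, Lemma~\ref{lem:shape}(a) is violated. Therefore $S=T_1$. The same holds for $T_2$. So almost every line has atoms of mass $1/2$ on $T_1$ and on $T_2$. Lemmas~\ref{lem:poles}(d) and~\ref{lem:hyperplanes} complete the case $p=3$.

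Now let $p>3$, and apply this result to the restriction of $g$ to a typical three-dimensional subspace $F$. Either almost no line of $F$ is exceptional, or the restriction is an involution field and almost every line of $F$ is exceptional. So the indicator $\iota(x,y)$ that $x,y$ span an exceptional line satisfies $\iota(x,y)=\iota(x,z)$ almost everywhere. It is symmetric, hence almost everywhere constant, and the constant is one.

Thus almost every restriction is an involution field. Let $q_F$ be the product of its two linear forms, and let $s(x,y)$ be the sign of the product in \eqref{eq:sign}. For almost every pair in $F$, we have $s(x,y)=\sgn\{q_F(x)q_F(y)\}$. Consequently $s(x,y)=s(z,x)s(z,y)$ for almost every triple.

Fix a typical pair $z,z'$ with $s(z,z')=-1$. The forms $g(z),g(z')$ are independent on $L=\operatorname{span}(z,z')$, since their determinant in this basis exceeds one. Let $\Pi$ project onto $L$ along their common kernel. Let $q$ be a nonzero quadratic form on $L$ that vanishes at its two poles.

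For almost every $x$, put $F=L+\R x$. On $F$, the forms $g(z),g(z')$ span the same space as the two factors of $q_F$. So $q_F$ is proportional to $q\circ\Pi$ on $F$, and $s(z,x)=\sgn\{q(z)q(\Pi x)\}$. It follows that
\[
 s(x,y)=\sgn\{q(\Pi x)q(\Pi y)\}\quad\text{almost everywhere}.
\]
By \eqref{eq:sign}, the poles of almost every line lie on the two hyperplanes where $q\circ\Pi=0$. Lemma~\ref{lem:hyperplanes} applies again.
\end{proof}

\section{Proof of the classification and a consequence}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:lines}, it suffices to show that (iii) holds exactly when almost every line is regular. Reciprocal fields of thin measures have this property by Lemma~\ref{lem:thin}, and involution fields have it by \eqref{eq:normal}.

Conversely, suppose almost every line is regular. If almost every line is inner, apply Theorem~\ref{thm:inner}. Otherwise the exceptional lines have positive measure. For $p=2$ there is only one line, and \eqref{eq:normal} gives \eqref{eq:inv}. For $p\ge3$, apply Theorem~\ref{thm:exceptional}.

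Uniqueness of $\mu$ is part of Lemma~\ref{lem:thin}. The overlap of the two families is given by Lemma~\ref{lem:poles}(d).
\end{proof}

\begin{corollary}[Polynomial hypotheses]\label{cor:poly}
Let $f$ be a nonzero real homogeneous polynomial of degree $d\ge1$ on $\R^p$. The law of $f(X)^2/\{\nabla f(X)^\top\Sigma\nabla f(X)\}$ is constant on a nonempty open set of positive definite $\Sigma$ if and only if $f$ is a product of real linear forms. The law is then that of $\chi_1^2/d^2$.
\end{corollary}

\begin{proof}
Sufficiency is \eqref{eq:pm}. For necessity, apply Theorem~\ref{thm:main} to $g=\nabla f/(df)$. A rational involution has degree one, so in either case $g=g_\mu$. For almost every $(x,v)$, the measure $\mu_{x,v}$ is carried by the zeros of $t\mapsto f(x+tv)$. By Fubini's theorem, $f$ vanishes on $a^\perp$ for $\mu$-almost every $a$. Thus $\mu=\sum w_j\delta_{a_j}$, where the $a_j^\top x$ are linear factors of $f$. Comparing residues shows that their multiplicities are $dw_j$. These sum to $d$.
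\end{proof}

\section{Discussion and open problems}

The Pillai--Meng identity has two sources. One is analytic and works in every rank. Its exact domain is the class of thin measures, so absolute convergence is not needed for the law. In particular, with principal values every countable arrangement with simplex weights obeys it, whatever the entropy of the weights. The other source is the symmetry of an involution. It needs no analyticity, and it works only in rank two.

The following questions are not settled here.

\begin{enumerate}
\item Classify the covariance-free fields that are homogeneous only under positive scalars. Each line then carries two maps, and Theorem~\ref{thm:dichotomy} does not apply.
\item Classify the fields that satisfy the plane-conditional Cauchy law of \cite{Liu} for a single Euclidean structure. Our reduction needs an open set of structures.
\item Find the analogue of Theorem~\ref{thm:main} for Wald statistics with several constraints.
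\end{enumerate}

\begin{thebibliography}{CMR06}

\bibitem[Alb93]{Alberti} G.~Alberti, Rank one property for derivatives of functions with bounded variation, \emph{Proc. Roy. Soc. Edinburgh Sect. A} 123 (1993), 239--274.

\bibitem[AA99]{AA} G.~Alberti and L.~Ambrosio, A geometrical approach to monotone functions in $\R^n$, \emph{Math. Z.} 230 (1999), 259--316.

\bibitem[BB07]{BB} S.~T. Belinschi and H.~Bercovici, A new approach to subordination results in free probability, \emph{J. Anal. Math.} 101 (2007), 357--365.

\bibitem[CMR06]{CMR} J.~A. Cima, A.~L. Matheson and W.~T. Ross, \emph{The Cauchy Transform}, American Mathematical Society, 2006.

\bibitem[DPR16]{DPR} G.~De~Philippis and F.~Rindler, On the structure of $\mathcal A$-free measures and applications, \emph{Ann. of Math.} 184 (2016), 1017--1039.

\bibitem[DX16]{DX} M.~Drton and H.~Xiao, Wald tests of singular hypotheses, \emph{Bernoulli} 22 (2016), 38--59.

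\bibitem[Dur70]{Duren} P.~L. Duren, \emph{Theory of $H^p$ Spaces}, Academic Press, 1970.

\bibitem[Glo93]{Glonek} G.~F.~V. Glonek, On the behaviour of Wald statistics for the disjunction of two regular hypotheses, \emph{J. Roy. Statist. Soc. Ser. B} 55 (1993), 749--755.

\bibitem[Gro96]{Groemer} H.~Groemer, \emph{Geometric Applications of Fourier Series and Spherical Harmonics}, Cambridge University Press, 1996.

\bibitem[HL75]{HL} F.~R. Harvey and H.~B. Lawson, On boundaries of complex analytic varieties, I, \emph{Ann. of Math.} 102 (1975), 223--290.

\bibitem[H\"or90]{Hormander} L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed., Springer, 1990.

\bibitem[Let77]{Letac} G.~Letac, Which functions preserve Cauchy laws?, \emph{Proc. Amer. Math. Soc.} 67 (1977), 277--286.

\bibitem[Liu26]{Liu} T.~Liu, Universal Beta incidence angles: Cauchy rigidity and infinite arrangements, arXiv:2609.00603, 2026.

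\bibitem[LW26]{LW} Y.~Liu and S.~Wang, Adaptive Cauchy inference from invariant information, arXiv:2610.16789, 2026.

\bibitem[Nor68]{Nordgren} E.~A. Nordgren, Composition operators, \emph{Canad. J. Math.} 20 (1968), 442--449.

\bibitem[PM16]{PM} N.~S. Pillai and X.-L. Meng, An unexpected encounter with Cauchy and L\'evy, \emph{Ann. Statist.} 44 (2016), 2089--2097.

\bibitem[Pog79]{Pogorelov} A.~V. Pogorelov, \emph{Hilbert's Fourth Problem}, Winston, 1979.

\bibitem[Pol96]{Poltoratski} A.~G. Poltoratski, On the distributions of boundary values of Cauchy integrals, \emph{Proc. Amer. Math. Soc.} 124 (1996), 2455--2463.

\bibitem[Ste93]{Stein} E.~M. Stein, \emph{Harmonic Analysis}, Princeton University Press, 1993.

\bibitem[Tam26]{Tamano} S.~Tamano, Exact ratio pivots for polynomial functions of a Gaussian covariance matrix, arXiv:2608.20223, 2026.

\bibitem[Wer58]{Wermer} J.~Wermer, The hull of a curve in $C^n$, \emph{Ann. of Math.} 68 (1958), 550--561.

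\bibitem[Wil69]{Williams} E.~J. Williams, Cauchy-distributed functions and a characterization of the Cauchy distribution, \emph{Ann. Math. Statist.} 40 (1969), 1083--1085.

\end{thebibliography}
\end{document}
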